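\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\allowdisplaybreaks
\def\P{\mathbb{P}}
\def\Ex{\mathbb{E}}
\def\one{\mathbf{1}}
\def\ba{\mathbf{a}}
\def\bd{\mathbf{d}}
\def\be{\mathbf{e}}
\def\cC{\mathcal{C}}
\def\cS{\mathcal{S}}

\title{Covert Bits Through the Worst Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study covert timing communication across an unknown, possibly adversarial, network. The network may delay packets in any causal manner with average delay $\Delta$. It does not drop or insert packets, and it does not know the secret key. For Poisson traffic of rate $\lambda$, and a warden who sees the packets directly or through a stable exponential queue, we determine the covert capacity exactly. It is the minimum of $\lambda\sum_k p_k\log(p_k/p_{k+1})$ over distributions $p$ on the non-negative integers with mean at most $\lambda\Delta$. Each smaller rate is achieved over all such networks at once, with perfect covertness and a finite key rate. A single birth--death queue defeats every larger rate. For renewal traffic with inter-arrival variance $0<\sigma^2<\infty$, and a warden who sees the packets directly, we find the exact capacity against order-preserving networks that fix each departure time on arrival. If the third moment is also finite, the capacity against either class of networks is asymptotic to $\kappa\lambda\sigma^2/\Delta^2$, where $\kappa\approx3.79$ is determined by the first zero of the Airy function. In contrast, every $M/G/1$ queue leaves a covert rate of order at least $1/\Delta$.
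\end{abstract}

\section{Introduction}
Alice wants to convey a message to Bob through the times at which she sends packets. A warden, Willie, checks whether her traffic looks like an innocent Poisson stream of rate $\lambda$. Mukherjee and Ulukus \cite{mu16} showed that, with a long enough secret key, she can covertly achieve any rate below $\lambda\log\frac{\mu_1}{\lambda}$ when Bob is behind a single-server queue with i.i.d.\ service times of mean $1/\mu_1$. The guarantee is the same for all service distributions because the exponential one is the worst \cite{btq96}. For the exponential server, covertness costs nothing in rate.

The path to Bob, however, is rarely a queue with i.i.d.\ service times. It may contain many routers and cross traffic, and its operator may reshape the timings in order to destroy the message. What limits the operator is the delay that innocent users will accept. This raises two questions. What covert rate can Alice guarantee if she knows only that the average delay is at most $\Delta$? How should the operator spend that delay?

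We answer both questions exactly, for networks that delay packets causally and neither drop nor insert them. The best strategy for the operator is a queue that releases packets at rate $\lambda r_k$ when it holds $k$ of them. The $r_k$ are chosen so that $\log r_{k+1}-r_k$ is an affine function of $k$. The same property yields a universal decoder. When Poisson traffic enters \emph{any} causal network, the log-likelihood ratio of this particular queue grows at an expected rate that is affine in the backlog. Its final value therefore depends on the network, to first order, only through the total delay. The converse allows Willie to have his own exponential queue, as in \cite{mu16}. Alice's input can then be far from Poisson in variational distance, but we show that its local statistics must still be Poisson.

The answer differs in order of magnitude from the one for a fixed server. An exponential queue with mean delay $\Delta$ leaves a covert rate of about $1/\Delta$, whereas the worst queue leaves a rate of order $1/\Delta^2$. We prove that this inverse square law holds, with one universal constant, for all non-deterministic renewal traffic with a finite third moment, when Willie sees the packets directly. A transmitter that need not hide can keep a rate of order $1/\Delta$ against any network that meets the delay budget on its traffic. Thus, against an adversarial network, covertness costs a factor of order at least $\lambda\Delta$ in rate.

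\emph{Related Work:} Anantharam and Verd\'u \cite{btq96} found the capacity of the exponential server and its saddle point property among i.i.d.\ servers. Sundaresan and Verd\'u \cite{sv00} showed that its maximum likelihood decoder also works for ergodic servers, and for jammers whose added \emph{service time} is bounded on average. We follow their idea of decoding for the worst channel. We constrain the \emph{delay} instead, and the worst channel is then no longer exponential. The point process view of a queue that we use in the converse appears in \cite{sv06}.

The closest model is that of Giles and Hajek \cite{gh02}, who introduced the game between a timing transmitter and a delay constrained jammer. They found a saddle point under a maximum delay constraint, and bounds under an average delay constraint. Their transmitter does not have to imitate innocent traffic, and it does well by sending bursts. Theorem~\ref{th:poisson} solves the average delay game for a transmitter that must be covert.

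The closest formula comes from smart metering. Li, Khisti and Mahajan \cite{lkm18} showed that the least mutual information leaked through a finite battery, under i.i.d.\ discrete demand $X$, is the minimum of $I(X;S-X)$ over the law of an independent battery state $S$. The expression in Theorem~\ref{th:renewal} has this form, and the network in its converse adapts their charging policy. The expression in Theorem~\ref{th:poisson} is a continuous time counterpart. Their result concerns mutual information under a known policy. It does not give a code for an unknown one, and it involves no warden.

Covert timing over known queues is also studied in \cite{soltani15,soltani16}, and timing codes that preserve traffic statistics are studied in \cite{ezz10}. Perfectly secure steganography against a warden with a per-letter distortion budget is treated in \cite{wm08}. References \cite{jnt20,syr26} address the different task of hiding extra jobs in a queue.

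\section{System Model}
Alice sends $n$ packets at times $\ba=(a_1,\ldots,a_n)$, with inter-arrival times $A_i=a_i-a_{i-1}\geq0$ and $a_0=0$. Under \emph{innocent} traffic, the $A_i$ are i.i.d.\ copies of a random variable $X$ with mean $1/\lambda$ and variance $\sigma^2\in(0,\infty)$. The traffic is Poisson if $X$ is exponential. Logarithms are natural.

Willie observes the departure times $\be$ of his own, initially empty, queue:
\begin{align}
e_i=\max(a_i,e_{i-1})+T_i,\qquad e_0=0.
\end{align}
The $T_i$ are i.i.d.\ exponential with rate $\mu_2>\lambda$ and independent of $\ba$. We write $\mu_2=\infty$ when Willie observes $\be=\ba$ itself.

Bob observes the output of a \emph{network}. For each $n$, this is a measurable map from $\ba$ and a private random seed $Z$ to departure times $\bd=(d_1\leq\cdots\leq d_n)$ with $d_i\geq a_i$. The map may depend on the code, but $Z$ is independent of the message, the key, and the randomness of Alice and Willie. The backlog at time $t$ is $Q(t)=|\{i:a_i\leq t<d_i\}|$. We consider two classes.
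\begin{itemize}
\item A network is \emph{causal} if, for every $t$, its departures in $[0,t]$ are determined by $Z$ and the arrivals in $[0,t]$. Reordering is covered, since sorting the departure times preserves both $d_i\geq a_i$ and the total delay.
\item A network is \emph{sequential} if $d_i$ is determined by $Z$ and $a_1,\ldots,a_i$. Sequential networks are causal. Examples are first-in first-out queues in series, with arbitrary exogenous service times and cross traffic.
\end{itemize}
A network has \emph{delay $\Delta$}, where $\Delta>0$, if under innocent traffic
\begin{align}
\lim_{n\to\infty}\P\Big[\frac1n\sum_{i=1}^n(d_i-a_i)>\Delta+\eta\Big]=0\quad\text{for all }\eta>0.\label{eq:delay}
\end{align}

\begin{Def}
An $(n,M_n,L_n,\delta_n)$ covert timing code has the following parts:
\begin{itemize}
\item a message $W$ and a key $K$, independent and uniform on sets of sizes $M_n$ and $L_n$,
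\item a randomized encoder that maps $(W,K)$ to $\ba$,
\item a decoder that maps $(\bd,K)$ to an estimate $\hat W$.
\end{itemize}
It must satisfy $\sup_B|\P[\be\in B]-\P_0[\be\in B]|\leq\delta_n$, where $\P_0$ refers to innocent traffic. Its error probability over a given network is $\epsilon_n=\P[\hat W\neq W]$.
\end{Def}

Since $n$ packets take time $n/\lambda$ to send, a sequence of codes has \emph{rate} $\liminf\frac{\lambda}{n}\log M_n$ and \emph{key rate} $\limsup\frac{\lambda}{n}\log L_n$. A rate $R$ is achievable against a class of networks if one sequence of codes has rate at least $R$, has $\delta_n\to0$, and has $\epsilon_n\to0$ over every network in the class. The key size is not restricted. The suprema of the achievable rates against causal and sequential networks of delay $\Delta$ are denoted by $C(\Delta)$ and $C_{\rm seq}(\Delta)$. Clearly $C(\Delta)\leq C_{\rm seq}(\Delta)$.

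\section{Main Results}
For $q>0$, define
\begin{align}
\Psi(q)=\min\Big\{\sum_{k\geq0}p_k\log\frac{p_k}{p_{k+1}}\;:\;\sum_{k\geq0}kp_k\leq q\Big\},\label{eq:psi}
\end{align}
where $p$ ranges over probability distributions on $\{0,1,\ldots\}$.

\begin{Theo}\label{th:poisson}
Let the innocent traffic be Poisson, let $\lambda<\mu_2\leq\infty$, and put $q=\lambda\Delta$. Then
\begin{align}
C(\Delta)=\lambda\Psi(q).
\end{align}
More precisely:
\begin{itemize}
\item[(a)] Every $R<\lambda\Psi(q)$ is achievable with $\delta_n=0$ and a finite key rate.
\item[(b)] The minimizer $p$ in \eqref{eq:psi} is unique, positive, and has mean $q$. Let $r_0=0$ and $r_k=p_{k-1}/p_k$. There is $\theta>0$ such that, with $\gamma=\Psi(q)+\theta q$,
\begin{align}
\log r_{k+1}+1-r_k=\gamma-\theta k,\qquad k\geq0.\label{eq:rec}
\end{align}
Moreover, $r_{k+1}-r_k>\theta$ for all $k$, and $r_k=\theta k+\log k+O(1)$.
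\item[(c)] The queue that releases packets with intensity $\lambda r_{Q(t)}$ is a causal network of delay $\Delta$. Over this queue, every sequence of codes with rate above $\lambda\Psi(q)$ has $\liminf(\epsilon_n+\delta_n)\geq1$, whatever its key size.
\end{itemize}
The capacity is unchanged if \eqref{eq:delay} is replaced by the hard budget $\sum_i(d_i-a_i)\leq n\Delta$, imposed on every input.
\end{Theo}

Poisson traffic and the queue in (c) thus form a saddle point. Alice and Bob gain nothing from knowing that this queue is in use. Willie's noise does not help them either, as the capacity does not depend on $\mu_2$.

The exponential server with mean delay $\Delta$ corresponds to a geometric $p$ in \eqref{eq:psi}. This choice gives $\lambda\log(1+1/q)=\lambda\log\frac{\mu_1}{\lambda}$, the rate in \cite{mu16}. By (b), it is never the minimizer. More generally, an $M/G/1$ queue with mean delay $\Delta$ has $\mu_1/\lambda\geq1+1/(2q)$ by the Pollaczek--Khinchine formula. It therefore leaves a covert rate of at least $\lambda\log(1+1/(2q))$ \cite{mu16}.

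For sequential networks, there is an exact answer for general renewal traffic. Define
\begin{align}
\Phi(\Delta)=\min\big\{I(X;V-X)\;:\;V\geq0\text{ independent of }X,\ \Ex V\leq\Delta\big\}.
\end{align}

\begin{Theo}\label{th:renewal}
Let $0<\sigma^2<\infty$ and $\mu_2=\infty$. Then $C_{\rm seq}(\Delta)=\lambda\Phi(\Delta)$. Every smaller rate is achievable with $\delta_n=0$ and a finite key rate. For every larger rate, there is a sequential network of delay $\Delta$ over which all codes of that rate have $\liminf(\epsilon_n+\delta_n)\geq1$.
\end{Theo}

For large delays, the two classes are equally harmful, and only two moments of $X$ matter. Let $-\zeta=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and let $\kappa=8\zeta^3/27\approx3.79$.

\begin{Theo}\label{th:airy}
Let $\sigma^2>0$, $\Ex X^3<\infty$ and $\mu_2=\infty$. Then
\begin{align}
\lim_{\Delta\to\infty}\Delta^2C(\Delta)=\lim_{\Delta\to\infty}\Delta^2C_{\rm seq}(\Delta)=\kappa\lambda\sigma^2.
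\end{align}
If \eqref{eq:delay} is replaced by the deadline $d_i-a_i\leq\Delta$ for every packet, both limits equal $2\pi^2\lambda\sigma^2$.
\end{Theo}

Theorems~\ref{th:poisson} and \ref{th:airy} together give $\Psi(q)\sim\kappa/q^2$. Hence $C(\Delta)\sim\kappa/(\lambda\Delta^2)$ for Poisson traffic and every $\mu_2>\lambda$.

To see the cost of covertness, impose the hard budget and remove Willie. As in \cite{gh02}, Alice can then signal with bursts. Let $m=\lceil20\lambda\Delta\rceil$. In each frame of length $m/\lambda$, she sends $m$ packets together, either at the start or at the midpoint. Bob checks whether the first of them leaves before the midpoint. Flipping one bit takes a total delay of at least $m^2/(2\lambda)$, so at most a tenth of the bits are flipped. A Gilbert--Varshamov code then achieves a rate of order $1/\Delta$ for large $\Delta$.

\section{Proofs of Theorems \ref{th:poisson}, \ref{th:renewal} and \ref{th:airy}}
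Below, $c$ denotes positive constants that do not depend on $n$ and may change from line to line. All three achievability proofs use the following construction. Fix $\tau>0$, and let $U=(\lceil a_i/\tau\rceil)_{i\leq n}$ list the time slots of the packets.

\begin{Lem}\label{lem:code}
Suppose that there are $\rho>0$ and sets $\cS(\bd)$ such that, under innocent traffic,
\begin{itemize}
\item[(i)] $\sup_{\bd}\P[U\in\cS(\bd)]\leq e^{-n\rho+o(n)}$, the supremum being over fixed vectors $\bd$,
\item[(ii)] $\P[U\in\cS(\bd)]\to1$ when $\bd$ is the output of any network in a given class.
\end{itemize}
Then every $R<\lambda\rho$ is achievable against that class, with $\delta_n=0$ and a finite key rate.
\end{Lem}

\begin{IEEEproof}
With probability tending to one, $U$ is a non-decreasing sequence of integers in $[0,2n/(\lambda\tau)]$. There are at most $e^{cn}$ such sequences. Take a prime $N$ between $e^{(c+\rho+1)n}$ and twice that number. Choose a map $\varphi$ on the field $\mathbb F_N$ that takes each such sequence $u$ exactly $\lfloor N\P[U=u]\rfloor$ times, and otherwise takes an erasure value. The fraction of erasures tends to zero.

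\noindent\textbf{Encoding:} Identify the $M_n=\lceil e^{nR/\lambda}\rceil$ messages with distinct field elements. The key is a uniform pair $(K_0,K_1)\in\mathbb F_N^2$, so its rate is finite. Let $U_w=\varphi(K_0+wK_1)$. To send $w$, Alice draws $\ba$ from the innocent law conditioned on $U=U_w$. The contribution of the non-erased values to the law of $\ba$ is dominated by the innocent law. On an erasure, she draws from the normalized remainder.

\noindent\textbf{Covertness:} For every message, $\ba$ has exactly the innocent law. Thus $\delta_n=0$.

\noindent\textbf{Decodability:} Bob looks for a unique $w$ with $U_w\in\cS(\bd)$. The true message passes this test with probability tending to one, by (ii). For $w'\neq w$, the element $K_0+w'K_1$ is uniform and independent of $K_0+wK_1$, and hence of $\bd$. By (i), some wrong message passes with probability at most $M_ne^{-n\rho+o(n)}\to0$.
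\end{IEEEproof}

The converses use a standard information spectrum bound, see \cite{vh94}. Suppose that, given $\ba$, the receiver's observation has density $e^{\imath}$ with respect to a probability measure that does not depend on $\ba$. For each key, the decoding sets are disjoint. Therefore
\begin{align}
\P[\hat W=W,\ \imath\leq n\rho]\leq e^{n\rho}/M_n.\label{eq:spectrum}
\end{align}

\subsection{Proof of Theorem \ref{th:poisson}}
\noindent\textbf{The worst queue:} We begin with (b). Write $J(p)=\sum_kj(p_k,p_{k+1})$, where $j(x,y)=x\log(x/y)$. This is the relative entropy of the shift of $p$ by one with respect to $p$. It is therefore convex, lower semicontinuous and positive. The constraint set is weakly compact, so the minimum is attained, and $0<\Psi(q)\leq\log(1+1/q)$. The function $\Psi$ is convex, positive and tends to zero. Hence it is continuous and strictly decreasing.

It follows that a minimizer $p$ has mean $q$. Since $J(p)<\infty$, its support is of the form $\{k_0,k_0+1,\ldots\}$. We must have $k_0=0$, because a downward shift would preserve $J$ and lower the mean. Equality in the log-sum inequality forces any two minimizers to have the same ratios $r_k$, so $p$ is unique.

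Let $-\theta<0$ be a subgradient of $\Psi$ at $q$. As $J$ is homogeneous of degree one,
\begin{align}
J(p')+\sum_k(\theta k-\gamma)p'_k\geq0\label{eq:lagr}
\end{align}
for every non-negative sequence $p'$ with finite first moment, with equality at $p'=p$. Differentiating in the $k$th coordinate at $p$ gives \eqref{eq:rec}. Subtracting two consecutive instances of \eqref{eq:rec} gives
\begin{align}
\log(r_{k+2}/r_{k+1})=r_{k+1}-r_k-\theta.
\end{align}
If $r_{k+1}-r_k\leq\theta$ for some $k$, then $r_{k+2}\leq r_{k+1}$, and every later ratio is at most $e^{-\theta}$. Then $r_k\to0$, which contradicts the summability of $p$. Hence $r_{k+1}-r_k>\theta$, and in particular $r_k\geq\theta k$.

For an upper bound, fix $m$, put $p'_k=p_k+t2^{-k}$ in \eqref{eq:lagr}, and let $t\downarrow0$. Since $j$ is subadditive, each term of $J$ with $k\neq m$ increases by at most $t2^{-k}\log2$. The term with $k=m$ has derivative $2^{-m}(\log r_{m+1}+1-r_{m+1}/2)$. This derivative is therefore bounded below uniformly in $m$, so $r_m=O(2^m)$. Substituting into \eqref{eq:rec} gives $r_k=O(k)$. Substituting once more gives $r_k=\theta k+\log k+O(1)$. This proves (b).

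\noindent\textbf{Decodability:} We prove (a) by verifying the conditions of Lemma~\ref{lem:code}. Fix a small $\eta>0$. Choose $H$ with $\log(r_{H+1}/r_H)\leq\eta$, and let $\tilde r_k=r_{\min(k,H)}$. By \eqref{eq:rec},
\begin{align}
\log\tilde r_{k+1}+1-\tilde r_k\geq\gamma-\theta k-\eta,\qquad k\geq0.\label{eq:trunc}
\end{align}
Let $v_k=(\tilde r_1\cdots\tilde r_k)^{-1}$ for $k\geq0$, and $v_k=0$ for $k<0$. Let $f$ be the Poisson distribution with mean $\beta=\lambda\tau$. For $k,x\geq0$, define the score
\begin{align}
s(k,x)=\log\frac{v_k}{(v*f)_{k+x}}.
\end{align}
Since $v_{k-x}/v_k\leq r_H^x$, we have $(v*f)_k/v_k=1+\beta(\tilde r_k-1)+O(\beta^2)$ as $\beta\to0$, uniformly in $k\geq0$. Thus
\begin{align}
s(k,x)=\sum_{l=1}^x\log\tilde r_{k+l}-\beta(\tilde r_{k+x}-1)+O(\beta^2).
\end{align}
In particular, $|s(k,x)|\leq c(1+x)$. By \eqref{eq:trunc}, we can fix $\tau$ so small that $\beta\leq\eta$ and
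\begin{align}
\sum_xf_x\,s(k,x)\geq\beta(\gamma-\theta k-2\eta),\qquad k\geq0.\label{eq:drift}
\end{align}

Use the first $m=\lfloor(1-\eta)n/\beta\rfloor$ slots. Let $N_t$ and $N'_t$ count the arrivals and departures up to time $t\tau$. These are functions of $U$ and of $\bd$, respectively. Let $B_t=N_t-N'_t$. Define $\cS(\bd)$ as the set of $U$ for which $N_m<n$, $B_t\geq0$ for all $t<m$, and
\begin{align}
\Sigma:=\sum_{t=1}^ms(B_{t-1},N_t-N_{t-1})\geq n\rho,\qquad\rho=(1-\eta)(\gamma-2\eta)-\theta(q+2\eta)-\eta.
\end{align}

For (i), fix $\bd$. Consider a path $(N_t)$ with $N_m<n$ and with $B_t\geq0$ for $t<m$. Its probability times $e^\Sigma$ equals
\begin{align}
\prod_{t=1}^m\frac{f_{N_t-N_{t-1}}\,v_{N_{t-1}-N'_{t-1}}}{(v*f)_{N_t-N'_{t-1}}}.
\end{align}
For fixed $N_t$, the $t$th factor sums to at most one over $N_{t-1}$. Summing over $N_0,N_1,\ldots,N_{m-1}$ in turn gives at most one for each value of $N_m$. Hence $\P[U\in\cS(\bd)]\leq ne^{-n\rho}$.

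For (ii), continue the Poisson process beyond its $n$th point. With probability tending to one, this does not change the first $m$ slot counts. By causality, the count in slot $t$ is independent of the earlier counts and of the backlogs $Q(0),Q(\tau),\ldots,Q((t-1)\tau)$. So $\Sigma$ differs from the sum of its conditional means by a martingale with variance $O(n)$. A packet is counted in the backlog at no more than $(d_i-a_i)/\tau+1$ slot boundaries. By \eqref{eq:delay}, with probability tending to one,
\begin{align}
\beta\sum_{t<m}B_t\leq\lambda\sum_i(d_i-a_i)+n\beta\leq n(q+2\eta).
\end{align}
Together with \eqref{eq:drift}, this gives $\P[\Sigma\geq n\rho]\to1$. As $\eta\to0$, $\rho$ tends to $\gamma-\theta q=\Psi(q)$. This proves (a).

\noindent\textbf{Consequences of covertness:} Now take any sequence of codes. Couple $\be$ with a vector of law $\P_0$ so that they agree on an event $\cC$ of probability at least $1-\delta_n$. The coupling is independent of $Z$. We say that $Y_n\to y$ \emph{on $\cC$} if $\P[\cC,|Y_n-y|>\eta]\to0$ for all $\eta>0$. Let $X_1,X_2,\ldots$ be i.i.d.\ exponential with rate $\lambda$. Sums over $i$ run over the indices for which the summand is defined.

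\begin{Lem}\label{lem:local}
For every $m$ and every bounded continuous $F$ on $[0,\infty)^m$,
\begin{align}
\frac1n\sum_iF(A_{i+1},\ldots,A_{i+m})\to\Ex F(X_1,\ldots,X_m)\quad\text{on }\cC.\label{eq:local}
\end{align}
Also, for every $\alpha>0$, $\Ex[\one_\cC\sum_{l\leq i}e^{-\alpha(a_i-a_l)}]$ is bounded uniformly in $i$ and $n$.
\end{Lem}

\begin{IEEEproof}
Both claims are immediate if $\mu_2=\infty$. Let $\mu_2<\infty$ and $\pi_0=1-\lambda/\mu_2$. We will use the following fact several times. If the $Y_i$ are uniformly bounded and $\mathcal F_{i+m}$-measurable for a filtration $(\mathcal F_i)$, then
\begin{align}
\frac1n\sum_i\big(Y_i-\Ex[Y_i|\mathcal F_i]\big)\to0\quad\text{in }L^2,\label{eq:mart}
\end{align}
because terms at distance at least $m$ are uncorrelated.

We first undo the effect of Willie's server. Let $\phi$ be a smooth function on $\mathbb R^m$ with compact support in $(0,\infty)^m$. Put
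\begin{align}
G_0(y_0,\ldots,y_m)=\phi(y_1-y_0,\ldots,y_m-y_{m-1}),\qquad G_l=\Big(1-\frac1{\mu_2}\frac{\partial}{\partial y_l}\Big)G_{l-1}.
\end{align}
Integration by parts gives $\Ex[g(y+T_1)-g'(y+T_1)/\mu_2]=g(y)$ for smooth compactly supported $g$. Averaging over the service time of packet $i+l$ thus turns $G_l$ into $G_{l-1}$, and replaces the argument $e_{i+l}$ by $\max(a_{i+l},e_{i+l-1})$. This maximum may in turn be replaced by $a_{i+l}$, since $G_{l-1}$ vanishes whenever $y_l\leq y_{l-1}$. Doing so for $l=m,\ldots,1$ gives
\begin{align}
\Ex[G_m(e_i,\ldots,e_{i+m})\,|\,\ba,e_1,\ldots,e_i]=\phi(I_{i+1},A_{i+2},\ldots,A_{i+m}),\label{eq:invert}
\end{align}
where $I_i=(a_i-e_{i-1})^+$ is Willie's idle time before packet $i$.

The function $G_m$ is bounded and depends only on inter-departure times. Its empirical average therefore converges on $\cC$ to the same limit as under innocent traffic. Under innocent traffic, a fraction $\pi_0$ of the idle times are positive, and these are exponential with rate $\lambda$ and independent of later inter-arrival times. Apply \eqref{eq:mart} and \eqref{eq:invert} both to the code and to innocent traffic. We obtain
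\begin{align}
\frac1n\sum_i\phi(I_{i+1},A_{i+2},\ldots,A_{i+m})\to\pi_0\,\Ex\phi(X_1,\ldots,X_m)\quad\text{on }\cC.\label{eq:starts}
\end{align}

Next we pass from the starts of busy periods to all packets. Assume $0\leq F\leq1$. Let $\chi_{i,t}$ indicate that $I_i>0$ and $I_{i+1}=\cdots=I_{i+t}=0$. For each value of $i+t$, at most one of these indicators equals one. Hence, for any $t_0$,
\begin{align}
\sum_iF(A_{i+1},\ldots,A_{i+m})\geq\sum_{t=0}^{t_0}\sum_i\chi_{i,t}F(A_{i+t+1},\ldots,A_{i+t+m}).\label{eq:busy}
\end{align}
Given $\ba$ and $e_1,\ldots,e_{i-1}$, the mean of $\chi_{i,t}$ is $\one\{I_i>0\}g_t(A_{i+1},\ldots,A_{i+t})$, where
\begin{align}
g_t(x)=\P[T_1+\cdots+T_l\geq x_1+\cdots+x_l\text{ for all }l\leq t]
\end{align}
is continuous. By \eqref{eq:mart}, we may substitute this mean in \eqref{eq:busy}. The resulting function of $(I_i,A_{i+1},\ldots,A_{i+t+m})$ can be approximated from below, on the open orthant, by functions to which \eqref{eq:starts} applies. So, on $\cC$, the average in \eqref{eq:local} is asymptotically at least $\pi_0\sum_{t\leq t_0}\Ex g_t(X_1,\ldots,X_t)\cdot\Ex F$. The sum over all $t\geq0$ is the mean number of packets in an $M/M/1$ busy period, which is $1/\pi_0$. This gives the lower bound in \eqref{eq:local}. Applying it to $1-F$ gives the upper bound.

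For the second claim, note that $\P_0$ is the law of the output of a stationary queue conditioned to be empty at time zero. By Burke's theorem \cite{kelly}, it is at most $1/\pi_0$ times the Poisson law of rate $\lambda$. Fix $t\geq1$ with $2t<i$. If $I_{i-t+1}=\cdots=I_i=0$, then $e_i-e_{i-t}=T_{i-t+1}+\cdots+T_i$. Compare each side with $\frac t2(1/\lambda+1/\mu_2)$. Chernoff's bound shows that this event intersects $\cC$ with probability exponentially small in $t$. Otherwise $a_i\geq e_{i-t}$, and so
\begin{align}
a_i-a_{i-2t}\geq e_{i-t}-e_{i-2t}\geq T_{i-2t+1}+\cdots+T_{i-t}.
\end{align}
Thus $\Ex[\one_\cC e^{-\alpha(a_i-a_{i-2t})}]$ is exponentially small in $t$. Summing over $t$, and using that $a_l$ is monotone in $l$, proves the claim.
\end{IEEEproof}

\noindent\textbf{Converse:} Feed the code into the queue of part (c), which is clearly causal. Let $Q_i\geq1$ be the backlog just after packet $i$ joins, with simultaneous arrivals taken in order. Since $r_k\geq\theta k$, the backlog is stochastically dominated by that of an infinite-server queue with exponential service of rate $\lambda\theta$. Hence $\Ex[Q_i|\ba]\leq\sum_{l\leq i}e^{-\lambda\theta(a_i-a_l)}$, and Lemma~\ref{lem:local} gives $\Ex[\one_\cC Q_i]\leq c$. We claim that, for every function $g$ with $g(k)=o(k)$,
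\begin{align}
\frac1n\sum_ig(Q_i)\to\sum_{k\geq1}p_{k-1}g(k)\quad\text{on }\cC.\label{eq:erg}
\end{align}

By the bound on the mean, it suffices to treat $|g|\leq1$. Let $F_k(x)$ be the mean of $g(Q_{i+m})$ given $Q_i=k$ and $(A_{i+1},\ldots,A_{i+m})=x$. It is bounded and continuous in $x$. By \eqref{eq:mart}, we may replace $g(Q_{i+m})$ by $F_{Q_i}(A_{i+1},\ldots,A_{i+m})$. For any $H$,
\begin{align}
|F_{Q_i}-F_1|\leq\sum_{k\leq H}|F_k-F_1|+2\cdot\one\{Q_i>H\}.
\end{align}
Lemma~\ref{lem:local} applies to $F_1$ and to each $|F_k-F_1|$, so it remains to evaluate their means under Poisson input. In that case $Q(t)$ is a birth--death chain, and its stationary law is $p$ because $\lambda p_{k-1}=\lambda r_kp_k$. Poisson arrivals see time averages, so $\Ex F_1$ tends to the right side of \eqref{eq:erg} as $m\to\infty$. Two copies of the chain with common arrivals can be kept ordered, and then they meet no later than when the larger one empties. So $\Ex|F_k-F_1|\to0$. Finally, $\P[\cC,Q_i>H]\leq c/H$. Letting $n$, then $m$, then $H$ tend to infinity proves \eqref{eq:erg}.

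The backlog starts and ends at zero, so it crosses each level equally often in both directions. Thus the values $Q(d_i-)$ are a permutation of the values $Q_i$. By the likelihood formula for point processes \cite{bremaud}, the log-density of $\bd$ given $\ba$, with respect to the first $n$ points of a Poisson process of rate $\lambda$, is
\begin{align}
\imath=\sum_{i=1}^n\log r_{Q_i}-\lambda\int_0^\infty r_{Q(t)}\,dt+\lambda d_n.
\end{align}
By the time change theorem \cite{bremaud}, $\lambda\int r_{Q(t)}dt$ is a sum of $n$ independent unit exponentials. Also, $a_n\leq e_n$, $e_n/n\to1/\lambda$ on $\cC$, and $\Ex[d_n-a_n]\leq\sum_{k\leq n}(\lambda\theta k)^{-1}=O(\log n)$. By \eqref{eq:erg}, $\frac1n\sum_i\log r_{Q_i}\to J(p)=\Psi(q)$ on $\cC$. Hence, for every $\rho>\Psi(q)$, \eqref{eq:spectrum} gives
\begin{align}
1-\epsilon_n\leq\delta_n+e^{n\rho}/M_n+o(1).\label{eq:conv}
\end{align}

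It remains to check the delay. The total delay $\int Q(t)dt$ is the compensator of the sum of $Q(d_i-)/(\lambda r_{Q(d_i-)})$ over the departures. This sum has $n$ terms, each at most $1/(\lambda\theta)$, so the two differ by $O(\sqrt n)$ in $L^2$. By \eqref{eq:erg},
\begin{align}
\frac1n\sum_i(d_i-a_i)\to\sum_{k\geq1}\frac{kp_{k-1}}{\lambda r_k}=\frac q\lambda=\Delta\quad\text{on }\cC.\label{eq:meandelay}
\end{align}
Innocent traffic is the special case $\P[\cC]=1$, so the queue has delay $\Delta$. This proves (c).

Under the hard budget, (a) still applies. For the converse, use the queue designed for some $\Delta'<\Delta$. If the accumulated delay reaches $n\Delta$, release the backlog and forward all later packets at once. By \eqref{eq:meandelay}, this happens on $\cC$ with vanishing probability. So \eqref{eq:conv} holds for all $\rho>\Psi(\lambda\Delta')$, and we let $\Delta'\uparrow\Delta$. Theorem~\ref{th:poisson} is proved.

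\subsection{Proof of Theorem \ref{th:renewal}}
Mutual information is weakly lower semicontinuous, and it is convex in the channel. So the minimum defining $\Phi$ is attained, and $\Phi$ is convex. A uniform $V$ shows that $\Phi$ is finite. Hence $\Phi$ is continuous on $(0,\infty)$.

We now score packets rather than slots. Given a function $s$ on $\mathbb R^2$ and an integer lag $b\geq0$, let
\begin{align}
\Sigma(\ba,\bd)=\sum_{i=b+1}^{n-1}s(d_{i-b}-a_i,\,a_{i+1}-a_i).
\end{align}

\begin{Lem}\label{lem:score}
Let $s$ be Lipschitz, with $\Ex\,e^{s(y+X,X)}\leq1$ for all $y\in\mathbb R$. Suppose that $\P[\Sigma(\ba,\bd)\geq n\rho]\to1$ under innocent traffic for every network in a class. Then every $R<\lambda\rho$ is achievable against that class, with $\delta_n=0$ and a finite key rate.
\end{Lem}

\begin{IEEEproof}
Fix $\bd$ and $y$. Let $\ba^y$ be the translate of $\ba$ that ends at $y$, that is, $a^y_i=y-A_{i+1}-\cdots-A_n$. The $i$th term of $\Sigma(\ba^y,\bd)$ is $s(d_{i-b}-a^y_{i+1}+A_{i+1},A_{i+1})$, and later terms do not involve $A_{i+1}$. Averaging over $A_{b+2},\ldots,A_n$ in this order gives $\Ex\,e^{\Sigma(\ba^y,\bd)}\leq1$.

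Moving each $a_i$ by at most $\tau$ changes $\Sigma$ by at most $c_0n\tau$, where $c_0$ depends only on $s$. Let $\cS(\bd)$ be the set of $U$ whose last entry is at most $2n/(\lambda\tau)$ and for which $\Sigma(\tau U,\bd)\geq n(\rho-c_0\tau)$. Then condition (ii) of Lemma~\ref{lem:code} holds. If $U\in\cS(\bd)$, then $\Sigma(\ba^y,\bd)\geq n(\rho-2c_0\tau)$ for $y=\tau\lceil a_n/\tau\rceil$, which is one of $O(n)$ values. Markov's inequality and a union bound give (i) with exponent $\rho-2c_0\tau$. Now take $\tau$ small.
\end{IEEEproof}

\noindent\textbf{Decodability:} Fix $\eta>0$, and let $\Lambda$ be an independent variable with density $e^{-|x|/\eta}/(2\eta)$. Let $\nu$ minimize
\begin{align}
G(\nu)=I(X;V+\Lambda-X)=h(V+\Lambda-X)-h(V+\Lambda),\qquad V\sim\nu,
\end{align}
over laws on $[0,\infty)$ with mean at most $\Delta+\eta$. Call the minimum $G_\eta$. By compactness and lower semicontinuity, it is attained, and $\liminf_{\eta\to0}G_\eta\geq\Phi(\Delta)$.

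Let $f$ and $\hat f(y)=\Ex f(y+X)$ be the densities of $V+\Lambda$ and $V+\Lambda-X$. Their logarithms are $(1/\eta)$-Lipschitz. Define
\begin{align}
s(v,x)=\Ex\log\frac{f(v+\Lambda)}{\hat f(v+\Lambda-x)},\qquad\bar s(v)=\Ex\,s(v,X).
\end{align}
Then $s$ is Lipschitz and $\int\bar s\,d\nu=G_\eta$. Jensen's inequality gives $\Ex\,e^{s(y+X,X)}\leq1$.

Let $\nu'$ be any finitely supported law on $[0,\infty)$ with mean at most $\Delta+\eta$. Let $f_t$ and $\hat f_t$ be the two densities corresponding to $\nu_t=(1-t)\nu+t\nu'$. Since $f(y)\geq f(0)e^{-|y|/\eta}$, the ratio $f_1/f$ is bounded, and so $D(f_t\|f)=O(t^2)$. Therefore
\begin{align}
G_\eta\leq G(\nu_t)=\int\bar s\,d\nu_t+D(f_t\|f)-D(\hat f_t\|\hat f)\leq(1-t)G_\eta+t\int\bar s\,d\nu'+O(t^2).
\end{align}
Letting $t\downarrow0$ shows that $\int\bar s\,d\nu'\geq G_\eta$.

Take $b=0$. In a sequential network, the delay $V_i=d_i-a_i$ is a function of $Z,A_1,\ldots,A_i$. Hence $\Sigma(\ba,\bd)-\sum_{i<n}\bar s(V_i)$ is a martingale whose increments have variance at most $\sigma^2/\eta^2$. By \eqref{eq:delay}, the empirical law of $V_1,\ldots,V_{n-1}$ is a valid choice of $\nu'$ with probability tending to one. So Lemma~\ref{lem:score} applies for every $\rho<G_\eta$. Letting $\eta\to0$ proves achievability.

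\noindent\textbf{Converse:} Fix $\eta>0$. There is a bounded variable $V\in[0,H]$ with $\Ex V<\Delta$ and $I:=I(X;V-X)\leq\Phi(\Delta)+\eta$. To find one, take a minimizer for a slightly smaller delay and condition it on $V\leq H$. Revealing $\one\{V\leq H\}$ raises the mutual information by at most the entropy of this indicator, which vanishes as $H\to\infty$. Put $\tau=(\Delta-\Ex V)/2$.

As $I<\infty$, the conditional law of $X$ given $V-X=z$ has a version of the form $e^{\ell(y,z)}P_X(dy)$ for every $z$. The network works in blocks of $m$ packets. Within a block it uses the resampling rule of \cite{lkm18}. In the block that follows packet $l$, it does the following:
\begin{itemize}
\item It rounds $a_l$ up to a multiple $t_l$ of $\tau$, and sets its state to a fresh copy $V^{(l)}$ of $V$.
\item When packet $i$ arrives, it lets $S_i$ be the current state minus $A_i$. It draws $Y_i$ from $e^{\ell(y,S_i)}P_X(dy)$ and sets the state to $V_i=S_i+Y_i$.
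\item It computes $\tilde d_i=t_l+V^{(l)}+Y_{l+1}+\cdots+Y_i=a_i+V_i+(t_l-a_l)$, and releases the packet at $d_i=\max(a_i,\tilde d_1,\ldots,\tilde d_i)$.
\end{itemize}
This network is sequential. Under innocent traffic, induction shows that $(Y_i,S_i)$ has the law of $(X,V-X)$, and hence $V_i$ has the law of $V$. Thus $\tilde d_i\in[a_i,a_i+H+\tau]$ almost surely, and $\tilde d_i$ is non-decreasing within a block. We can have $d_i>\tilde d_i$ only if $a_i\leq a_l+H+\tau$, and the excess is then at most $H+\tau$. The expected number of such packets per block is bounded independently of $m$. By the ergodic theorem, the limiting average delay is at most $\Ex V+\tau+O(1/m)$. This is less than $\Delta$ for large $m$.

Let $\mathcal G$ be the event that $\tilde d_i\geq a_i$ for all $i$, $a_n\leq2n/\lambda$, and $\imath:=\sum_i\ell(Y_i,S_i)\leq n(I+\eta)$. Under innocent traffic, the contributions of the full blocks to $\imath$ are i.i.d.\ with mean $mI$, so $\P[\mathcal G]\to1$. Since Willie sees $\ba$, any code has $\P[\mathcal G]\geq1-\delta_n-o(1)$.

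On $\mathcal G$, the vector $\bd$ is a function of the $t_l$, the $V^{(l)}$ and the $Y_i$. The non-decreasing sequence $(t_l)$ takes at most $e^{O((n/m)\log m)}$ values, which is at most $e^{n\eta}$ for large $m$. Given $\ba$, the $V^{(l)}$ and $Y_i$ have joint density $e^{\imath}$ with respect to a product of copies of $P_V$ and $P_X$. Applying \eqref{eq:spectrum} for each value of $(t_l)$ gives
\begin{align}
1-\epsilon_n\leq\delta_n+e^{n(I+2\eta)}/M_n+o(1).
\end{align}
As $\eta$ is arbitrary, Theorem~\ref{th:renewal} is proved.

\subsection{Proof of Theorem \ref{th:airy}}
Let $\varepsilon=1/\Delta$, $\tilde X=X-1/\lambda$ and $\omega=2\zeta/3$. On $[0,\infty)$, let $\psi_0(x)$ be the positive multiple of $\mathrm{Ai}(\omega x-\zeta)$ with $\int\psi_0^2=1$. It vanishes at zero and is positive elsewhere. The Airy equation reads
\begin{align}
-2\psi_0''(x)=\kappa(3-2x)\psi_0(x).\label{eq:airy}
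\end{align}
Let $\bar x=\int x\psi_0^2$. Integrating \eqref{eq:airy} against $\psi_0$ gives $2\int(\psi_0')^2=\kappa(3-2\bar x)$. Integrating it against $2x\psi_0'$ gives $2\int(\psi_0')^2=\kappa(4\bar x-3)$. Hence $\bar x=1$ and $2\int(\psi_0')^2=\kappa$.

\noindent\textbf{Converse:} We bound $\Phi(\Delta)$ by the classical weak signal expansion in terms of Fisher information, see \cite{pvdm93}. We give the details because our density vanishes at the boundary. Let $\psi\geq0$ be smooth with compact support in $(0,\infty)$, with $\int\psi^2=1$ and $\int x\psi^2\leq1$. Let $V/\Delta$ have density $\psi^2$. Put
\begin{align}
f(y)=\psi(y+\varepsilon\tilde X),\qquad g(y)=\psi(y)+\varepsilon\vartheta(y),\qquad\vartheta(y)=\frac{\eta}{1+|y|}.
\end{align}
Given $X$, the density of $\varepsilon(V-\tilde X)$ is $f^2$. Use $g^2$ as an unnormalized reference density. Comparing second derivatives shows that $t^2\log t^2-t^2+1\leq2(t-1)^2+(t-1)_+^3$ for $t\geq0$. Therefore
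\begin{align}
I(X;V-X)\leq\Ex\int\Big(f^2\log\frac{f^2}{g^2}-f^2+g^2\Big)\leq2\,\Ex\int(f-g)^2+\Ex\int\frac{|f-\psi|^3}{g}.
\end{align}
The first term on the right is at most $2\varepsilon^2(\sigma\|\psi'\|_2+\|\vartheta\|_2)^2$. The second term equals
\begin{align}
\varepsilon^2\,\Ex\int\Big|\frac{f-\psi}{\varepsilon}\Big|^3\frac{\varepsilon}{\psi+\varepsilon\vartheta}.\label{eq:cubic}
\end{align}
For fixed $X$, the integral in \eqref{eq:cubic} tends to zero by bounded convergence. Indeed, the second factor tends to zero where $\psi>0$, and the first tends to $|\psi'|^3=0$ where $\psi=0$. On the support of $f-\psi$ we have $1/\vartheta\leq c(1+\varepsilon|\tilde X|)$. So the integral is at most $c\min(|\tilde X|^3,\varepsilon^{-3})(1+\varepsilon|\tilde X|)\leq2c|\tilde X|^3$, with $c$ independent of $\varepsilon$. By dominated convergence, \eqref{eq:cubic} is $o(\varepsilon^2)$. Letting $\eta\to0$ gives
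\begin{align}
\limsup_{\Delta\to\infty}\Delta^2I(X;V-X)\leq2\sigma^2\int(\psi')^2.\label{eq:fisher}
\end{align}
Since $\psi_0(0)=0$, we can cut off, normalize and slightly rescale $\psi_0$ to obtain admissible functions $\psi$ with $2\int(\psi')^2$ arbitrarily close to $\kappa$. Theorem~\ref{th:renewal} now gives $\limsup\Delta^2C_{\rm seq}(\Delta)\leq\kappa\lambda\sigma^2$.

\noindent\textbf{Decodability:} We must match this bound against all causal networks. Such a network can see later packets before it releases packet $i$, so $d_i$ may depend on $A_{i+1}$. We remove this dependence by using a lag, together with a score that ignores long delays.

Fix $\eta>0$. We first find $H$ and a smooth function $u$, with compact support in $(-\infty,H]$, such that
\begin{align}
w(x):=-u'(x)-\tfrac12u(x)^2\geq\kappa(3-2x-2\eta)-\eta\qquad\text{for }x\geq0.\label{eq:w}
\end{align}
Let $u_0(x)=2\psi_0'(x+\eta)/\psi_0(x+\eta)$. By \eqref{eq:airy}, $-u_0'-u_0^2/2$ equals $w_0(x):=\kappa(3-2x-2\eta)$. Also $|u_0(x)|=O(\sqrt x)$ as $x\to\infty$. Take $u=\chi u_0$, where $0\leq\chi\leq1$ is smooth, equals one on $[0,H/2]$, vanishes outside $[-\eta/2,H]$, and has $|\chi'|\leq3/H$ on $[0,\infty)$. Then $w\geq\chi w_0-O(H^{-1/2})$ on $[0,\infty)$. For large $H$, $w_0$ is negative beyond $H/2$, so $\chi w_0\geq w_0$ and \eqref{eq:w} follows.

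From now on, implied constants may depend on $u$ and on the law of $X$, but not on $\Delta$. Let $[\xi]$ denote $\xi$ clipped to $[-1,1]$. Uniformly in $y,\xi\in\mathbb R$,
\begin{align}
e^{u(y+\xi)[\xi]}=1+u(y)\xi-w(y)\xi^2+O(|\xi|^3).
\end{align}
The function $w$ is bounded and Lipschitz. Taking $\xi=\varepsilon\tilde X$, we find a constant $c_1$ such that, for all $y$ and all $\varepsilon\leq1$,
\begin{align}
\Ex\exp\big(u(y+\xi)[\xi]+\varepsilon^2\sigma^2w(y+\xi)\big)\leq e^{c_1\varepsilon^3}.
\end{align}
Choose the lag $b=\lceil\lambda H\Delta\rceil$ and the score
\begin{align}
s(v,x)=u(z)\,[\varepsilon(x-1/\lambda)]+\varepsilon^2\sigma^2w(z)-c_1\varepsilon^3,\qquad z=\varepsilon(v+b/\lambda).
\end{align}
This score is Lipschitz and satisfies $\Ex\,e^{s(y+X,X)}\leq1$.

If $v\geq0$, then $z\geq H$, so $u(z)=w(z)=0$. Thus the $i$th term of $\Sigma$ depends on $d_{i-b}$ only through $\min(d_{i-b},a_i)$. This minimum is determined by the departures strictly before $a_i$. By causality, it is a function of $Z,A_1,\ldots,A_i$. Also $\Ex[\varepsilon\tilde X]=O(\varepsilon^3)$, where the brackets denote clipping. Hence, up to a martingale with bounded increments,
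\begin{align}
\Sigma(\ba,\bd)=\varepsilon^2\sigma^2\sum_iw(z_i)+O(n\varepsilon^3),\qquad z_i=\varepsilon(d_{i-b}-a_{i-b})-\varepsilon(a_i-a_{i-b}-b/\lambda).
\end{align}
By the law of large numbers, the average of $\varepsilon|a_i-a_{i-b}-b/\lambda|$ converges to a limit that is at most $\varepsilon\sigma\sqrt b=O(\sqrt\varepsilon)$. By \eqref{eq:delay}, the non-negative numbers $\varepsilon(d_{i-b}-a_{i-b})$ have average at most $1+\eta$ with probability tending to one. Since $w$ is Lipschitz and satisfies \eqref{eq:w}, Lemma~\ref{lem:score} applies with
\begin{align}
\rho=\varepsilon^2\sigma^2\big(\kappa(1-4\eta)-2\eta-O(\sqrt\varepsilon)\big).
\end{align}
Letting $\Delta\to\infty$ and then $\eta\to0$ gives $\liminf\Delta^2C(\Delta)\geq\kappa\lambda\sigma^2$. As $C\leq C_{\rm seq}$, both limits follow.

\noindent\textbf{Deadlines:} For the converse, take $\psi$ in \eqref{eq:fisher} with compact support in $(0,1)$, approximating $\sqrt2\sin\pi x$. Then $2\int(\psi')^2$ approaches $2\pi^2$. Use the network in the converse of Theorem~\ref{th:renewal}, with $\tau$ so small that $V+\tau\leq\Delta$, and cap $d_i$ at $a_i+\Delta$. The cap is never active under innocent traffic, so we may add this requirement to $\mathcal G$, and the argument is otherwise unchanged.

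For achievability, let $u$ be smooth and compactly supported, and equal on $[0,1]$ to twice the logarithmic derivative of $\sin\frac{\pi(x+\eta)}{1+2\eta}$. Then $w=2\pi^2/(1+2\eta)^2$ on $[0,1]$. All the scaled delays lie in this interval, so this identity replaces \eqref{eq:w}. Theorem~\ref{th:airy} is proved.

\section{Conclusions}
We determined the covert timing capacity of Poisson traffic against all causal networks that only delay packets, under an average delay constraint. The warden may observe the packets directly or through a stable exponential queue. The worst network is a birth--death queue, and a decoder built from this queue works over every other network in the class. For renewal traffic and a warden with direct observations, we found the capacity against sequential networks. Under a third moment condition, we also obtained an inverse square law with a sharp constant for both classes of networks. We have not determined the least key rate needed at a given covert rate; the key rate of our codes grows without bound as the rate approaches capacity. Networks that can also drop or insert packets are not covered.

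\end{document}
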